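# Conditions for Bayes Optimality of Nearest Neighbor Rules Using Repeatedly Edited Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The limiting risk of repeated nearest neighbor editing is determined for two classes with arbitrary densities in Euclidean space. In repeated holdout editing, $T$ blocks of relative sizes $\lambda_1,\dots,\lambda_T$ edit the later blocks in turn, using a fixed odd number $K$ of neighbors. A last block of bounded relative size is then used with the single-nearest neighbor rule. If $\sum_t e^{-c\lambda_t}$ diverges for every $c>0$, as it does for equal blocks, the large-sample risk tends to the Bayes risk as $T\to\infty$. This holds in every dimension and at every noise level, even for $K=1$. Apart from degenerate problems, the condition is also necessary. The classical formula for the speed of convergence is shown to be false for this procedure. The Multiedit algorithm, which reuses its samples, is shown to be Bayes consistent with fixed parameters when the densities are almost everywhere continuous and the noise is below a bound that tends to one half as $K$ grows.**

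## I. Introduction

Editing procedures for nearest neighbor classification have three features in common. 1) A preclassified sample is compared with a small, fixed number of nearby samples. 2) It is deleted if they contradict its class, and no sample is ever moved or relabeled. 3) New samples are classified by the single-nearest neighbor rule with what remains. The hope behind these procedures is that deletion alone can bring the risk down to the Bayes risk. We determine when repeating the editing achieves this.

Cover and Hart [1] bounded the asymptotic risk of the unedited rule by twice the Bayes risk. Wilson [2] introduced editing and argued that one pass recovers much of the difference. Wagner [3] shortened the convergence part of the argument, and Tomek [4] proposed repeating the pass. Penrod and Wagner [5] observed that Wilson's risk calculation overlooks the dependence among the retained samples. Devijver and Kittler [6], [7] then developed holdout editing, in which one part of the data edits another, and its iteration, the Multiedit algorithm (see also [8]). They argued that with one neighbor each round squares the *a posteriori* odds. At a point where the Bayes class has probability $p>1/2$, the other class would then be chosen after $T$ rounds with probability

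$$\frac{(1-p)^{2^T}}{p^{2^T}+(1-p)^{2^T}}, \tag{1}$$

and the risk would tend to the Bayes risk.

This calculation again treats an edited set as an independent sample. In fact nearby samples are edited by the same neighbors, so the survivors form patches of a single class. A patch of the wrong class protects itself and deletes correct samples around it. We show that (1) fails even when every round uses new reference samples. We also show that for this procedure the conclusion drawn from (1) is nevertheless true. We know of no earlier proof of that conclusion. The known Bayes consistent rules that end with a single nearest neighbor, such as [9]–[11], minimize an empirical error or take majorities of a growing number of labels. Our proof rests on Bourgain's sharp threshold theorem [12].

### The Samples

The sample to be classified, $(X,Y)$, and the $n$ preclassified samples are independent and identically distributed. The class $Y$ is $+1$ or $-1$ with probabilities $\eta_+$ and $\eta_-$. Given the class, $X\in\mathbb R^d$ has density $f_+$ or $f_-$. Put

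$$f=\eta_+f_++\eta_-f_-,\qquad p(x)=\eta_+f_+(x)/f(x).$$

Risk means probability of error. The Bayes risk is $R^*=E\min\{p(X),1-p(X)\}$. A problem is *degenerate* if $p(X)\in\{0,\frac12,1\}$ with probability one. In such a problem the unedited rule is already asymptotically optimal.

### The Editing Procedures

Fix an odd $K\ge1$. The *vote* of a set of samples at $x$ is the sum of the labels of its $K$ members nearest to $x$, or of all its members if there are fewer than $K$. Distance ties are broken by the lexicographic order of the positions. The set *contradicts* a sample $(x,y)$ if $y$ times its vote at $x$ is negative.

*Repeated holdout editing* is specified by positive numbers $\lambda_1,\lambda_2,\dots$ and numbers $\kappa_T\in(0,1]$. With $T$ rounds it runs as follows.

a) Assign the samples independently to blocks $1,\dots,T,T+1$, with probabilities proportional to $\lambda_1,\dots,\lambda_T,\kappa_T$.

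b) For $t=1,\dots,T$, let $S_t$ be the surviving part of block $t$. Delete every sample of a later block that $S_t$ contradicts.

c) Classify by the single-nearest neighbor rule with the surviving part $S_{T+1}$ of the last block.

*Multiedit* is specified by integers $V\ge2$ and $I_0\ge1$.

a) Assign the surviving samples independently and uniformly to $V$ blocks.

b) Simultaneously for all $i$, delete the samples of block $i$ that are contradicted by block $i+1 \pmod V$.

c) Pool the survivors and return to a). Stop after $I_0$ consecutive rounds without a deletion, and classify by the single-nearest neighbor rule with the survivors.

In both procedures the decision is arbitrary if nothing survives.

### Examples of the Effect of Repetition

Let $R_T$ be the limit, as $n\to\infty$, of the risk of repeated holdout editing with $T$ rounds. Theorem 4, the main result, says that in any nondegenerate problem $R_T\to R^*$ if and only if

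$$\sum_{t=1}^\infty e^{-c\lambda_t}=\infty\quad\text{for every }c>0. \tag{2}$$

Condition (2) does not involve $d$, $K$, or the densities.

With *equal blocks*, $\lambda_t=\kappa_T=1$, the condition holds. It also holds for *halving*, $\lambda_t=2^{-t}$ and $\kappa_T=2^{-T}$, where in each round a random half of the survivors edits the other half and is then retired. It holds for $\lambda_t=\sqrt{\ln(t+1)}$ but fails for $\lambda_t=\ln(t+1)$. Thus giving too much data to the later rounds destroys optimality.

For Multiedit our result is partial. Theorem 6 gives exact Bayes consistency under the algorithm's own stopping rule, but it requires almost everywhere continuous densities and a bound on the noise.

## II. Preliminary Development

### A Local Model

Fix $T$ and $p\in[0,1]$. A *point* is a triple $z=(x,y,t)$ consisting of a position, a label, and a block number. A *configuration* is a locally finite set of points with distinct positions. In the *local model* the configuration $\omega$ is a Poisson process. Block $t$ has constant intensity $\lambda_t$ on $\mathbb R^d$, the last block has intensity $\kappa_T$, and each label is positive with probability $p$. Let $\mu$ be the intensity measure of $\omega$.

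Apply repeated holdout editing to $\omega$, and let $v_t(x)$ be the vote of $S_t$ at $x$. Put

$$A_t^+=\{x: v_s(x)\ge0\text{ for all }s\le t\},\qquad A_t^-=\{x: v_s(x)\le0\text{ for all }s\le t\}.$$

A point $(x,\pm1,t)$ is retained exactly when $x\in A_{t-1}^\pm$. The random sets $A_t^\pm$ are stationary and depend only on the first $t$ blocks. Let

$$a_t^\pm(p)=P[0\in A_t^\pm],\qquad\text{so that}\quad a_t^-(p)=a_t^+(1-p).$$

Let $F_T$ be the indicator that the member of $S_{T+1}$ nearest to the origin is positive, and let $\theta_T(p)=EF_T$. We write $B(x,r)$ for an open ball and $|\cdot|$ for volume.

### Monotonicity

A function of the configuration is *increasing* if it cannot decrease when positive points are added or negative points are removed.

**Lemma 1:** The votes $v_t(x)$ and the indicator $F_T$ are increasing.

*Proof:* A positive point that enters the $K$ nearest displaces at most one label. A negative point that leaves them is replaced by at most one label. Neither change lowers a vote. If the votes before round $t$ increase, then $A_{t-1}^+$ grows and $A_{t-1}^-$ shrinks. Thus $S_t$ can only gain positive points and lose negative ones. Induction on $t$ finishes the proof. Q.E.D.

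In particular, $a_t^+$ and $\theta_T$ are nondecreasing in $p$.

Write $D_z\varphi(\omega)=\varphi(\omega\cup\{z\})-\varphi(\omega)$. We use three standard facts about Poisson processes [13].

1) *Mecke's formula:* $E\sum_{z\in\omega}\varphi(z,\omega)=\int E\varphi(z,\omega\cup\{z\})\,d\mu(z)$.

2) *The Poincaré inequality:* $\operatorname{Var}\varphi\le\int E(D_z\varphi)^2\,d\mu(z)$.

3) *The Harris inequality:* bounded increasing functions have nonnegative covariance.

### Shields

As in Stone [14], partition $\mathbb R^d\setminus\{0\}$ into finitely many cones $\Gamma_i$ of angular diameter at most $\pi/3$, with $\sigma_i=|\Gamma_i\cap B(0,1)|>0$. Say that a position $u$ is *$(s,\rho)$-shielded* if both of the following hold:

- block 1 has no negative point in $B(u,7\rho)$;
- for every $t\le s$, every sector $B(u,\rho)\cap(u+\Gamma_i)$ contains at least $K$ positive points of block $t$.

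This is an increasing event. Writing $\operatorname{Poi}(m)$ for a Poisson variable of mean $m$, its probability is

$$e^{-(1-p)\lambda_1|B(0,7\rho)|}\prod_{t\le s}\prod_iP[\operatorname{Poi}(p\lambda_t\sigma_i\rho^d)\ge K], \tag{3}$$

with $\kappa_T$ in place of $\lambda_t$ for the last block. We shall use the bound

$$P[\operatorname{Poi}(m)<K]\le2^Ke^{-m/2}. \tag{4}$$

*Negative shields* are defined by exchanging the labels.

**Lemma 2:** Let $u$ be $(s,\rho)$-shielded, and let $t\le s$. Then $v_t=K$ on $B(u,\rho)$, and the positive points of block $t$ in that ball are retained. If $\|x-u\|\ge\rho$, at least $K$ of these points are strictly nearer to $x$ than $u$ is.

*Proof:* A position in $B(u,3\rho)$ has $K$ positive points of block 1 at distance less than $4\rho$, and no negative one. Hence $v_1=K$ there, and all later negative points in $B(u,3\rho)$ are deleted. Inductively, a position in $B(u,\rho)$ has $K$ positive members of $S_t$ at distance less than $2\rho$, and no negative one. So $v_t=K$ on $B(u,\rho)$.

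For the last assertion, take $w\in B(u,\rho)$ in the cone that contains $x$. Then

$$\|x-w\|^2\le\|x-u\|^2+\|w-u\|^2-\|x-u\|\,\|w-u\|<\|x-u\|^2.$$

Q.E.D.

**Lemma 3:** Let $L\ge\rho$. Suppose that every position in $B(0,2L(T+1))$ is within $L$ of a $(T+1,\rho)$-shielded position. Then no change of the configuration outside $B(0,2L(T+5))$ affects $F_T$. If $\pi$ is the probability of one such shield, the hypothesis fails with probability at most

$$C_d(T+1)^d\exp\{-\pi\lfloor L/(14\rho\sqrt d)\rfloor^d\}. \tag{5}$$

The same statements hold for negative shields.

*Proof:* The change leaves the shields intact. In both configurations, therefore, each position in $B(0,2L(T+1))$ has $K$ members of each $S_t$ at distance less than $2L$. By induction the two versions of $S_t$ agree on $B(0,2L(T+2-t))$. The case $t=T+1$ gives the first assertion.

For (5), cover the ball by $C_d(T+1)^d$ cubes of diameter $L$. Each contains $\lfloor L/(14\rho\sqrt d)\rfloor^d$ positions at mutual distance at least $14\rho$. These are shielded independently. Q.E.D.

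Shields of at least one sign occur infinitely often with probability one, so every $S_t$ is infinite. It follows by symmetry that $\theta_T(1-p)=1-\theta_T(p)$. In particular $\theta_T(\frac12)=\frac12$.

### The Asymptotic Risk

We use one more standard fact. On a region of probability $\alpha$, an independent sample of size $n$ is within total variation distance $\alpha$ of the Poisson process with the same mean measure [15].

**Theorem 1**

For arbitrary densities and fixed $T$, the risk of repeated holdout editing converges as $n\to\infty$ to a limit $R_T$, and

$$R_T-R^*=E\Big[\,|2p(X)-1|\,\big(1-\theta_T(\max\{p(X),1-p(X)\})\big)\Big]. \tag{6}$$

*Proof:* Let $x$ be a Lebesgue point of both densities with $f(x)>0$. Center the data at $x$ and magnify them by the factor

$$\big(nf(x)/(\lambda_1+\dots+\lambda_T+\kappa_T)\big)^{1/d}. \tag{7}$$

On each fixed ball the mean density of the magnified data converges in $L^1$ to that of the local model with $p=p(x)$. The data in the ball therefore converge in total variation to the local model. By Lemma 3, the probability of deciding $+1$ at $x$ tends to $\theta_T(p(x))$. Dominated convergence gives (6). Q.E.D.

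## III. Asymptotic Properties of Repeated Editing

By (6), the question is whether $\theta_T(p)\to1$ for every $p>1/2$. Suppose that it does not. Then $\theta_T$ has bounded slope somewhere between $1/2$ and $p$. The first theorem below shows that in this case a bounded number of added samples can shift the decision. The second shows that no bounded number of samples can do so, unless a positive fraction of the majority class survives all the rounds. That remaining case is handled directly.

### The Influence of a Few Samples

Define the *total influence*

$$I_T(p)=\int E|D_zF_T|\,d\mu(z).$$

**Theorem 2**

For all $C,\delta>0$ there are $k$ and $\beta>0$, depending only on $C$ and $\delta$, with the following property. If $I_T(p)\le C$ and $\operatorname{Var}F_T\ge\delta$, then some deterministic set $J$ of at most $k$ points satisfies

$$|EF_T(\omega\cup J)-\theta_T(p)|\ge\beta.$$

This is Bourgain's theorem [12] transferred to the local model. The transfer is carried out in Appendix I. Bradonjić and Perkins [16] made a similar use of Bourgain's theorem for Poisson geometric graphs.

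**Theorem 3**

Let $1/2<p_0<1$, and suppose that $a_t^+(p_0)\to0$. Then for every $k$,

$$\lim_{T\to\infty}\ \sup_{1-p_0\le p\le p_0}\ \sup_{|J|\le k}\ |EF_T(\omega\cup J)-\theta_T(p)|=0.$$

This is the central step, and its proof is in Appendix II.

### Convergence to the Bayes Risk

**Theorem 4**

Consider repeated holdout editing with any $d\ge1$, any odd $K$, and any two class densities.

a) If (2) holds, then $\theta_T(p)\to1$ for every $p>1/2$, and $R_T\to R^*$.

b) If (2) fails, then $\inf_TR_T>R^*$ in every nondegenerate problem.

*Proof:* a) Since $\theta_T(1)=1$, fix $p_0\in(1/2,1)$. Let $a^\pm=\lim_ta_t^\pm(p_0)$.

*Case 1: $a^+=0$.* We first show that $\theta_T'(p)\ge I_T(p)$ wherever the derivative exists. By Lemma 1, raising $p$ only inside a bounded region $W$ increases $EF_T$ by no more than raising it everywhere. Condition on the positions and apply Russo's formula [17]. The rate of the former increase is then the expected number of points in $W$ whose relabeling changes $F_T$. By Mecke's formula this number equals

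$$\int_{\{x\in W\}}E\big[F_T(\omega\cup\{(x,+1,t)\})-F_T(\omega\cup\{(x,-1,t)\})\big]\,d\mu(x,y,t).$$

The value $F_T(\omega)$ lies between the two terms, so the integrand is at least $E|D_{(x,y,t)}F_T|$. Letting $W$ increase to $\mathbb R^d$ proves the claim.

Now suppose that $\theta_T(p_0)\le1-\delta$ for infinitely many $T$, where $\delta>0$. Since $\theta_T$ is monotone, $\int_{1/2}^{p_0}\theta_T'\le1/2$. For each of these $T$ there is therefore a $p_T\in(1/2,p_0)$ with

$$I_T(p_T)\le\frac1{p_0-1/2},\qquad \tfrac12\le\theta_T(p_T)\le1-\delta.$$

Theorem 2 provides sets $J$ of bounded size whose effects are bounded away from zero. This contradicts Theorem 3. Hence $\theta_T(p_0)\to1$.

*Case 2: $a^+>0$.* Construct all the blocks $t\ge1$ on one probability space. The set $A^+=\bigcap_tA_t^+$ is stationary and ergodic, with density $a^+$. Let $\varepsilon(m)$ be the supremum of

$$P\big[\,|A^+\cap W|<a^+|W|/2\,\big]$$

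over balls $W$ centered at the origin with $|W|\ge m$. By the mean ergodic theorem, $\varepsilon(m)\to0$ as $m\to\infty$.

Let $W_t$ be the ball of volume $m/\min(\lambda_t,1)$, so that $m\le\lambda_t|W_t|\le m+m\lambda_t$. Condition on the first $t-1$ blocks, and suppose that $|A_{t-1}^+\cap W_t|\ge a^+|W_t|/2$. Consider the event that block $t$ has $K$ positive points in $A_{t-1}^+\cap W_t$ and no negative point in $W_t$. Its conditional probability is at least $c_me^{-m\lambda_t}$, where

$$c_m=e^{-m}P[\operatorname{Poi}(p_0ma^+/2)\ge K]>0.$$

On this event $v_t(0)=K$. Consequently

$$a_{t-1}^-(p_0)-a_t^-(p_0)\ge c_me^{-m\lambda_t}\big(a^--\varepsilon(m)\big).$$

The left side is summable in $t$. By (2), $a^-\le\varepsilon(m)$ for every $m$, so $a^-=0$.

Finally, the ball of volume $m/\kappa_T$ contains on average at most $ma_T^-(p_0)$ negative members of $S_{T+1}$. It contains a positive member except with probability at most $\varepsilon(m)+e^{-p_0ma^+/2}$. Thus

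$$1-\theta_T(p_0)\le ma_T^-(p_0)+\varepsilon(m)+e^{-p_0ma^+/2}.$$

Letting $T\to\infty$ and then $m\to\infty$ gives $\theta_T(p_0)\to1$.

The conclusion $R_T\to R^*$ now follows from (6) and dominated convergence.

b) The point of the last block nearest to the origin is independent of $A_T^-$. If it is negative and retained, then $F_T=0$. By stationarity,

$$1-\theta_T(p)\ge(1-p)\,a_T^-(p). \tag{8}$$

Suppose that $\sum_te^{-c\lambda_t}<\infty$ and $p<1$. Choose $\rho$ with $(1-p)\sigma_i\rho^d\ge2c$ for all $i$. By (3) and (4), the origin has positive probability of being negatively $(s,\rho)$-shielded for all $s$ at once. By Lemma 2, $\inf_Ta_T^-(p)>0$. Substituting (8) in (6) finishes the proof. Q.E.D.

### The Number of Rounds

**Theorem 5**

a) Let $1/2<p<1$. There is a constant $C=C(p,K,d)$ such that, for all $T\ge1$,

$$1-\theta_T(p)\ge(T+1)^{-C}\ \text{ for equal blocks},\qquad 1-\theta_T(p)\ge e^{-CT^2}\ \text{ for halving}.$$

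In both cases (1) is false for all large $T$.

b) Suppose that both densities are continuous at $X$ with probability one. Use equal blocks and $T_n$ rounds, where $T_n\to\infty$ and $\ln T_n=o(\ln n)$. Then the risk tends to $R^*$ as $n\to\infty$.

*Proof:* a) For equal blocks take $\rho^d=C_1\ln(T+1)$. If $C_1$ is large, (4) shows that the double product in (3) is at least $1/2$ for $s=T+1$, and likewise for negative shields. Thus a shield of either sign has probability at least $(T+1)^{-C_2}$.

For halving take $\rho=1$. The factors for block $t$ are at least a constant times $2^{-Kt}$, so a shield has probability at least $e^{-C_2T^2}$. In both cases apply Lemma 2 and (8).

b) Let $x$ be a point of continuity with $f(x)>0$ and, say, $p(x)>1/2$. Fix $p'\in(1/2,p(x))$. By the estimate in a), the bound (5) for the model with parameter $p'$ tends to zero if $L$ is a sufficiently large fixed power of $T_n$.

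The ball $B(0,2L(T_n+5))$ then has radius $n^{o(1)}$. Under (7) it corresponds to a neighborhood of $x$ that shrinks to $x$. The data in this ball may therefore be replaced by a Poisson process. For large $n$, each block has positive intensity at least $p'$ and negative intensity at most $1-p'$ there.

By removing positive points and adding negative ones, we turn the data in the ball into the local model with parameter $p'$. By Lemmas 1 and 3, the probability of deciding $+1$ at $x$ is at least $\theta_{T_n}(p')-o(1)$. This tends to one by Theorem 4, and dominated convergence finishes the proof. Q.E.D.

### Editing with Reused Samples

The proof of Theorem 3 uses the fact that each sample votes in only one round. In Multiedit a small group of samples can protect one another for many rounds, and that proof does not apply. A different argument gives the following result.

**Theorem 6**

For all $d\ge1$ and $V\ge2$ there is a $c=c(d,V)\in(0,1)$ with the following property. Run Multiedit with any fixed odd $K$ and any fixed $I_0$. Let $x$ be a point at which both densities are continuous, $f(x)>0$, and

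$$K\,[4p(x)(1-p(x))]^{K/2}\le c. \tag{9}$$

Then Multiedit makes the Bayes decision at $x$ with probability tending to one as $n\to\infty$. In particular, its risk tends to $R^*$ if these conditions hold at $X$ with probability one.

The proof is in Appendix III. For $K=1$, condition (9) allows a fixed positive level of noise. For general $K$ it holds whenever

$$|2p(x)-1|\ge\sqrt{2\ln(K/c)/K}.$$

Thus, if the densities are almost everywhere continuous and $p(X)$ is bounded away from $1/2$, one fixed $K$ attains the Bayes risk exactly. No parameter has to grow with $n$.

## IV. Conclusions

For two classes with densities, deleting the samples that disagree with a single neighbor is enough to reach the Bayes risk. It suffices to repeat the deletion with new reference blocks whose sizes satisfy (2), and in nondegenerate problems this condition cannot be weakened. The classical expectation about repeated holdout editing is therefore correct, although the formula offered for it is not. With equal blocks the probability of a wrong decision decreases no faster than a power of the number of rounds.

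Three questions remain open. The proof of Theorem 4 gives no upper bound on the speed of convergence. It uses monotonicity and so does not cover more than two classes. For Multiedit, we have not decided whether condition (9) can be removed.

## Appendix I

### Sharp Thresholds in the Local Model

We use Bourgain's theorem [12] in the following form, which follows from [18, Theorem 10.47].

**Theorem 7 (Bourgain)**

For all $C,\delta>0$ there are $k\ge1$ and $\beta_0>0$ with the following property. Let $\xi=(\xi_i)$ be a finite family of independent, identically distributed binary variables with any bias. Let $G(\xi)\in\{0,1\}$ satisfy $\operatorname{Var}G\ge\delta$ and $\sum_iE\operatorname{Var}_iG\le C$, where $\operatorname{Var}_i$ is the variance over $\xi_i$ alone. Then

$$E\max_{|U|\le k}\big|E[G\mid\xi_i,\ i\in U]-EG\big|\ge\beta_0.$$

*Proof of Theorem 2:* Write $F=F_T$. Take $k$ and $\beta_0$ from Theorem 7 for the constants $C+1$ and $\delta/2$. Let $\beta^*$ be the supremum of $|EF(\omega\cup J)-EF|$ over $|J|\le k$. Fix $0<\varepsilon<\min(1,\delta/2)$.

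Let $\Lambda$ be the set of points with position in $B(0,r)$. Put $m=\mu(\Lambda)$, and let $N$ be the number of points of $\omega$ in $\Lambda$. By Lemma 3, the probability that $F(\omega)\ne F(\omega\cap\Lambda)$ decreases faster than any power of $r$.

Take nested partitions of $\Lambda$ into cells of equal measure $v\to0$ that generate its measurable sets up to null sets. Let $\xi_i$ indicate that cell $i$ is occupied. By martingale convergence, $F(\omega\cap\Lambda)$ is the limit in probability of $\{0,1\}$-valued functions of $\xi$. Choosing first $r$ and then the partition, we obtain such a function $G$ with

$$E\big[(1+N+m)^k|F-G|\big]\le\varepsilon,\qquad kv\le\varepsilon. \tag{10}$$

Then $\operatorname{Var}G\ge\delta/2$. Let $q_i$ be the probability that switching $\xi_i$ changes $G$. By Mecke's formula,

$$\sum_iE\operatorname{Var}_iG\le\sum_ive^{-v}q_i=\int_\Lambda E|D_zG|\,d\mu\le C+E[(N+m)|F-G|]\le C+1.$$

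So Theorem 7 applies to $G$.

Given $\xi$ and $|U|\le k$, let $U_1$ be the set of occupied cells in $U$. Let $O(U_1)$ be the event that all cells of $U_1$ are occupied. Dropping the conditioning on the empty cells of $U$ changes the conditional mean of $G$ by at most $kv$. Given $O(U_1)$, the law of $\omega$ is within $kv$ in total variation of the law of $\omega\cup J$, where $J$ has one independent random point in each cell of $U_1$. Hence

$$\big|E[G\mid\xi_i,\ i\in U]-EG\big|\le\beta^*+2kv+\varepsilon+E\big[|F-G|\;\big|\;O(U_1)\big].$$

The expected maximum of the last term is at most

$$\sum_{|U_1|\le k}E\big[|F-G|\,1_{O(U_1)}\big]\le E\big[(1+N)^k|F-G|\big]\le\varepsilon.$$

Thus $\beta_0\le\beta^*+4\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem 2 holds with $\beta=\beta_0/2$. Q.E.D.

## Appendix II

### Insensitivity of the Decision to a Few Samples

*Proof of Theorem 3:* The following statements are established in turn. All estimates are uniform in $p\in[1-p_0,p_0]$.

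1) The points of the first $s$ blocks in any one ball of fixed radius have vanishing influence on $F_T$.

2) Adding positive points to early blocks helps the positive class no more than conditioning on shields at their positions.

3) Points added to late blocks are deleted before they can vote, with probability tending to one.

4) Conditioning on the shields changes $EF_T$ by a vanishing amount.

*Details of Proof:*

1) Fix $s$ and let $T\ge s$. For a position $b$, let $I_T(b;s)$ be the integral of $E|D_zF_T|$ over the points $z$ of blocks $1,\dots,s$ with position in $B(b,7)$.

**Lemma 4:** $\sup_bI_T(b;s)\to0$ as $T\to\infty$.

*Proof:* The final decision is constant along the segment from any position to its nearest retained sample. These segments become long, and the early data average out along any long segment.

Let $Z(w)$ be the sum

$$\sum_{(x,y,t)\in\omega,\ t\le s}y\,(8-\|x-w\|)_+$$

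minus its mean. This is a stationary field with bounded variance. By Lemma 1, $yD_zF_T=|D_zF_T|$ for $z=(x,y,t)$. Mecke's formula therefore gives

$$I_T(b;s)\le E[F_TZ(b)]. \tag{11}$$

Let $r(w)$ and $e(w)$ be the distance and unit direction from $w$ to the nearest member of $S_{T+1}$. Let $H(w)$ indicate that this member is positive, so that $H(0)=F_T$. For $u>0$ define

$$\Phi_u(w)=w+ue(w)\quad\text{on the set }\{r(w)>u\}.$$

The position $\Phi_u(w)$ has the same nearest member as $w$. Hence $\Phi_u$ is one-to-one and $H(\Phi_u(w))=H(w)$. In each Voronoi cell $\Phi_u$ is a radial shift, with Jacobian

$$j_u(w)=(1-u/r(w))^{d-1}.$$

Set $j_u(w)=0$ when $r(w)\le u$.

Let $\varphi$ be an integrable field that is jointly stationary with $\omega$. Change variables in the integral of $j_u\cdot(\varphi\circ\Phi_u)$ over a large cube, take expectations, and divide by the volume of the cube. The boundary contributes nothing in the limit, because $\Phi_u$ moves positions only by $u$. This gives

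$$E[j_u(0)\varphi(ue(0))]=E\big[\varphi(0)\,1\{0\in\operatorname{range}\Phi_u\}\big].$$

With $\varphi=1$, the origin is in the range with probability $Ej_u(0)$. With $\varphi(w)=H(w)Z(b+w)$, the Cauchy–Schwarz inequality then gives

$$E[F_TZ(b)]\le E[F_T\,j_u(0)Z(b+ue(0))]+\|Z(0)\|_2\,(1-Ej_u(0))^{1/2}.$$

Average this over $0<u\le L$. The function $u\mapsto j_u(0)$ is nonincreasing with values in $[0,1]$, so it is a mixture of indicators of intervals $[0,l]$. Using the stationarity of $Z$, we obtain

$$E[F_TZ(b)]\le\frac1LE\sup_{\|e\|=1,\ l\le L}\Big|\int_0^lZ(ue)\,du\Big|+\|Z(0)\|_2\,(1-Ej_L(0))^{1/2}. \tag{12}$$

The right side does not involve $b$.

For fixed $e$ and $l$, the integral in (12) is a centered Poisson sum. Its summands are bounded by 64 and are supported on a set of measure $O(L)$. By Bernstein's inequality it exceeds $L^{2/3}$ in absolute value with probability at most $2\exp(-cL^{1/3})$.

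As a function of $(e,l)$, the integral has Lipschitz constant $O(L^2(N+1))$. Here $N$ counts the points of the first $s$ blocks in $B(0,L+8)$, and $EN=O(L^d)$. A net of mesh $L^{-d-2}$ has polynomially many elements. A union bound over this net shows that the first term of (12) is $O(L^{-1/3})$, independently of $T$.

For the second term, note that $a_T^+(p)$ and $a_T^-(p)$ are both at most $a_T^+(p_0)$. Since $\kappa_T\le1$, for every $R$ we have

$$P[r(0)<R]\le|B(0,R)|\,a_T^+(p_0)\to0.$$

Thus $Ej_L(0)\to1$ for each fixed $L$. Let $T\to\infty$ and then $L\to\infty$ in (11) and (12). Q.E.D.

2) By Lemma 1, $F_T(\omega\cup J)$ lies between the values obtained by adding only the negative points of $J$ and by adding only its positive points. The range of $p$ is symmetric about $1/2$. It therefore suffices to treat sets $J$ of positive points.

Suppose that the theorem fails. Then there are $\varepsilon>0$ and a sequence of triples $(T,p,J)$, with $T\to\infty$ and $|J|\le k$, such that

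$$EF_T(\omega\cup J)\ge\theta_T(p)+\varepsilon. \tag{13}$$

Pass to a subsequence along which $J=J'\cup J''$, where the block numbers in $J'$ are at most a fixed $s$ and the least block number $t^*$ in $J''$ tends to infinity. Either part may be empty.

Let $G$ be the event that all positions of $J'$ are $(s,1)$-shielded in $\omega$. It is increasing. By (3) and the Harris inequality, $P[G]\ge c>0$ along the whole sequence.

On $G$, the configurations $\omega$ and $\omega\cup J'$ have identical votes in every round. To see this, suppose that the votes agree before round $t$. The two versions of $S_t$ then differ only by points of $J'$, and there are none if $t>s$. Let $t\le s$. At a position whose distance from $J'$ is less than one, both votes equal $K$, by Lemmas 1 and 2. At any other position, Lemma 2 shows that no point of $J'$ is among the $K$ nearest. So the votes agree in round $t$.

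In particular $S_{T+1}$ is the same for both configurations. Let $\varphi$ be an increasing indicator that is determined by the votes and $S_{T+1}$. The Harris inequality gives

$$E\varphi(\omega\cup J')\le E[\varphi(\omega\cup J')\mid G]=E[\varphi(\omega)\mid G]. \tag{14}$$

3) Before round $t^*$, the configurations $\omega\cup J$ and $\omega\cup J'$ have the same votes. Apply (14) to the indicator that a given position of $J''$ lies in $A_{t^*-1}^+$. The probability that some point of $J''$ survives the first $t^*-1$ rounds is at most

$$k\,a_{t^*-1}^+(p_0)/c\to0.$$

Deleted points never vote. Hence $EF_T(\omega\cup J)=EF_T(\omega\cup J')+o(1)$.

4) The event $G$ depends only on the points of the first $s$ blocks within distance 7 of $J'$. Let $F'$ be the conditional expectation of $F_T$ given these points. The Poincaré and Jensen inequalities give

$$\operatorname{Var}F'\le k\sup_bI_T(b;s).$$

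By (14) and Lemma 4,

$$EF_T(\omega\cup J')-\theta_T(p)\le\frac{\operatorname{Cov}(F',1_G)}{P[G]}\le\frac{(\operatorname{Var}F')^{1/2}}c\to0.$$

Together with 3), this contradicts (13). Q.E.D.

## Appendix III

### Consistency of Multiedit Under Bounded Noise

*Proof of Theorem 6:* We use a hierarchy of scales, in the manner of Gács [19] and of Fontes, Schonmann, and Sidoravicius [20]. The steps are as follows.

1) Good and bad cubes are defined at each scale.

2) Bad cubes become rare as the scale grows.

3) A good cube loses all its wrong samples and few of its right ones.

4) The decision at $x$ is correct from a fixed round until the last possible round.

5) Stopping before that fixed round is either improbable or harmless.

*Details of Proof:*

1) Call a sample *right* if it has the Bayes class of $x$, and *wrong* otherwise. Let $q=\min\{p(x),1-p(x)\}$. Choose $q'\in(q,1/2)$ with $K[4q'(1-q')]^{K/2}\le2c$.

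Center the data at $x$ and magnify them by $(nf(x))^{1/d}$. In the window of side $n^{1/(2d)}$ around the origin, they may be replaced by a Poisson process. For large $n$ its intensity lies in $[1/2,2]$, and each sample is wrong with probability at most $q'$. Give every sample its block numbers for all rounds in advance, and for the moment ignore the stopping rule.

Put $\alpha=5(8d+3)^d$. We choose, in this order, a large integer $h$, a large multiple $M$ of $h$, a small $\delta$, a large $C_0$, and a small $c$. All depend only on $d$ and $V$. Let

$$\ell_0=(C_0K)^{1/d},\quad\ell_{j+1}=M2^j\ell_j,\qquad T_0=1,\quad T_{j+1}=T_j+\lceil V^{2\alpha\ell_j^d}\rceil.$$

A *$j$-cube* is a cube of the grid $\ell_j\mathbb Z^d$. A *$j$-tile* is a cube of the grid $h\ell_j\mathbb Z^d$.

A 0-cube is *good* if, in round 1, it contains at least $K$ samples of each block and each of its samples receives a vote for the right class.

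For a $(j+1)$-cube $Q$, let $Q^*$ be the concentric cube with three times its side. Call $Q$ *good* if the following four conditions hold.

i) Any two bad $j$-cubes in $Q^*$ are within distance $4d\ell_j$ of each other.

ii) Each $j$-cube in $Q^*$ contains at most $5\ell_j^d$ samples.

iii) In each round in $(T_j,T_{j+1}]$, each $j$-tile in $Q^*$ contains at least $(h\ell_j)^d/(8V)$ right samples of each block.

iv) In at least one of these rounds, all samples in the bad $j$-cubes of $Q^*$ have the same block number.

Conditions ii)–iv) count deleted samples as well as survivors. By induction, whether a $j$-cube is good depends only on the samples within distance $2d\ell_j$ of it and on their block numbers through round $T_j$.

2) Let $\delta_j$ be the largest probability that a $j$-cube is bad, among the cubes whose $2d\ell_j$-neighborhood lies in the window. A majority of $K$ labels is wrong with probability at most $[4q'(1-q')]^{K/2}$. Together with (4), this gives

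$$\delta_0\le V2^Ke^{-C_0K/(4V)}+4C_0c.$$

The cube $Q^*$ contains $m_j=(3M2^j)^d$ cubes of level $j$. The four conditions fail with the following probabilities.

- Condition i) fails with probability at most $m_j^2\delta_j^2$, because $j$-cubes more than $4d\ell_j$ apart are independent.
- Condition ii) fails with probability at most $m_je^{-\ell_j^d}$, by the Poisson tail bound.
- Each count in iii) is Poisson with mean at least $(h\ell_j)^d/(4V)$. It is too small with probability at most $\exp\{-(h\ell_j)^d/(32V)\}$. For large $h$, the sum over tiles, blocks, and rounds is at most $m_je^{-\ell_j^d}$.
- Given i) and ii), the bad cubes contain at most $\alpha\ell_j^d$ samples. Each round then satisfies iv) with probability at least $V^{-\alpha\ell_j^d}$, independently of the other rounds. So iv) fails with probability at most $e^{-\ell_j^d}$.

Therefore

$$\delta_{j+1}\le m_j^2\delta_j^2+3m_je^{-\ell_j^d}.$$

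Take $\delta=\frac128^{-d}(3M)^{-2d}$, and note that $\ell_j^d\ge C_02^j$. For $C_0$ large and then $c$ small, induction gives

$$\delta_j\le\delta\,8^{-dj}. \tag{15}$$

3) **Lemma 5:** After round $T_j$, a good $j$-cube has no wrong survivor and has lost at most $\varepsilon_j\ell_j^d$ right samples. Here $\varepsilon_0=0$ and $\varepsilon_{j+1}=\varepsilon_j+C_d\,(h/(M2^j))^d$, and $M$ is chosen so large that every $\varepsilon_j\le1/(16V)$.

*Proof:* For $j=0$ this is the definition of a good cube. Assume it for $j$, and let $Q$ be a good $(j+1)$-cube. Call a $j$-tile in $Q^*$ *safe* if its distance from the bad $j$-cubes of $Q^*$, and from the complement of $Q^*$, exceeds its diameter.

After round $T_j$, no wrong survivor lies within one diameter of a safe tile. The tile has lost at most $(h\ell_j)^d/(16V)$ right samples. As long as it loses no more, iii) leaves it at least $(h\ell_j)^d/(16V)\ge K$ right survivors in every block. The $K$ nearest voters for each of its samples are then all right. So a safe tile loses nothing during $(T_j,T_{j+1}]$.

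By i), the number of unsafe tiles in $Q$ is bounded in terms of $d$. By ii), each contains at most $5(h\ell_j)^d$ samples. This gives the bound $\varepsilon_{j+1}$.

A wrong survivor in $Q$ lies in a bad $j$-cube. If $M$ is large, a whole safe tile lies within distance $C_d'h\ell_j<\ell_{j+1}$ of it. Its $K$ nearest voters are therefore in $Q^*$. In the round given by iv), all wrong survivors of $Q^*$ are in its own block. Its voters are then all right, and it is deleted. Q.E.D.

4) Multiedit stops by round $I_0(n+1)$. Let $j^*$ be the first $j$ with $T_j\ge I_0(n+1)$. Then $\ell_{j^*-2}^d=O(\ln n)$, so $\ell_{j^*}=n^{o(1)}$. All cubes used below therefore lie well inside the window.

Let $Q_j$ be the $j$-cube that contains the origin. Let $H_i$ be the event that, for all $i\le j<j^*$, the cube $Q_{j+1}$ is good and $Q_{j+1}^*$ contains no bad $j$-cube. By (15),

$$1-P[H_i]\le\sum_{j\ge i}\big(m_j\,\delta\,8^{-dj}+\delta\,8^{-d(j+1)}\big).$$

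This tends to zero as $i\to\infty$, uniformly in $n$.

On $H_i$, all $j$-tiles of $Q_{j+1}$ are safe for $i\le j<j^*$. So the $i$-tile at the origin contains a right sample that survives through round $T_{j^*}$. This sample is nearer to the origin than any position outside $Q_{i+1}^*$. By Lemma 5, $Q_{i+1}^*$ has no wrong survivor after round $T_i$. On $H_i$, the decision is therefore right whenever the algorithm performs at least $T_i$ rounds.

5) Fix $i$. If $q=0$, continuity implies that $Q_{i+1}^*$ contains no wrong sample at all with probability tending to one. In that case, on $H_i$, the decision is right whenever the algorithm stops.

If $q>0$, fix a round $t$ and consider a ball of radius 10 in the window. Require it to contain exactly $VK$ right samples within $0.1$ of its center, exactly $VK$ wrong samples within $0.1$ of a fixed position at unit distance from its center, and nothing else. Require both groups to be divided equally among the blocks in every round before $t$. In round $t$, require the right group to be divided equally and the wrong group to fall in a single block.

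Under these requirements the wrong group is deleted precisely in round $t$. Their probability is bounded below as $n\to\infty$, and the number of disjoint balls in the window tends to infinity. Hence, with probability tending to one, a deletion occurs in each of the rounds $1,\dots,T_i$. The algorithm then does not stop before round $T_i$.

Letting $n\to\infty$ and then $i\to\infty$ proves the assertion about the decision at $x$. The assertion about the risk follows by dominated convergence. Q.E.D.
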